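# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE LOOK AHEAD ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Stachurski and Martin (2008) showed that the look ahead estimator of a stationary density is asymptotically normal in a weighted $L_2$ space, provided that the kernel is $V$-uniformly ergodic and its squared norm is dominated by $V$. This note gives a short, self-contained proof under the same hypotheses, including the covariance formula and an arbitrary initial condition. Normality comes from a single second order expansion. No central limit theorem or ergodic theorem is assumed.

KEYWORDS: Look ahead estimator, Markov processes, central limit theorem, Poisson equation.

## 1. INTRODUCTION

THE DISTRIBUTIONS GENERATED by a dynamic economic model must often be approximated by simulation, and a limit theorem is then needed to judge the error. This note concerns the limit theory of the look ahead estimator of Henderson and Glynn (2001).

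Let $\mathbb X\subset\mathbb R^k$ be a Borel set, and let $(X_t)_{t\ge1}$ be a Markov process on $\mathbb X$ with jointly measurable transition density $p(x,y)$. The density $\psi_T$ of $X_T$, for $T\ge2$, and a stationary density $\psi_\infty$ satisfy

$$\psi_T(y)=\mathbb E\,p(X_{T-1},y),\qquad \psi_\infty(y)=\int p(x,y)\psi_\infty(x)\,dx. \tag{1}$$

Replacing these expectations by averages gives the *look ahead estimators*

$$\psi_T^n(y):=\frac1n\sum_{j=1}^n p(X_{T-1}^j,y),\qquad \psi_\infty^n(y):=\frac1n\sum_{t=1}^n p(X_t,y). \tag{2}$$

The first uses independent copies of $X_{T-1}$, and the second uses one simulated path. For instance, if $X_{t+1}=\mu(X_t)+\Sigma U_{t+1}$ with independent standard normal shocks and nonsingular $\Sigma$, then $\psi_\infty^n$ is an average of normal densities centered at the points $\mu(X_t)$.

The main result of Stachurski and Martin (2008), their Theorem 2, gives conditions under which the random function $\sqrt n(\psi_\infty^n-\psi_\infty)$ has a Gaussian limit. Their proof passes the difficulty to a Hilbert space central limit theorem (CLT) for Markov chains, due to Stachurski (2006).[^1]

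The simplest route to such a CLT that I know from the literature is that of Gordin and Lifšic (1978). One solves a Poisson equation, writes the sum as a martingale plus a remainder, shows that the martingale differences are ergodic, and applies the martingale CLT. That theorem in turn needs the ergodic theorem and an argument to control random conditional variances. Roberts and Rosenthal (2004, Theorem 32) give the scalar version, and Brown, Rosenthal, and Zhou (2026) use it for the sufficiency half of their characterization of the Markov chain CLT. For Hilbert space results, see Dedecker and Merlevède (2003).

The proof below keeps the Poisson equation but dispenses with the martingale, its CLT, and the ergodic theorem. The characteristic function of the sum is obtained from the $n$th power of a contraction on $L_1$. Solving the Poisson equation a second time gives an explicit function that is an eigenfunction of this contraction up to an error $o(1/n)$. After $n$ iterations the error is $o(1)$, which proves normality.

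The ingredients are classical. The contraction is the Fourier operator of Nagaev (1957), whose exact eigenvalues are usually studied by spectral perturbation theory (see Hervé and Pène (2010)). Correcting a test function to second order is the perturbed test function method of Kurtz (1973) and Papanicolaou (1976); Pinsky (1968) treated the CLT for finite chains as a singular perturbation problem. A second Poisson series also appears in the characteristic function estimates of Hervé (2008), and telescoping powers of contractions is the device of Trotter (1959). The contribution here is to combine these ideas in $L_1$, where dominated convergence controls the error under exactly the hypotheses of Stachurski and Martin. The results themselves are not new.

Sections 2 and 3 state the results for the marginal and stationary densities. The Appendix proves both by one argument.

[^1]: I have not seen that manuscript, and nothing below relies on it. Martin, Nishiyama, Stachurski, and Xie (2026, Theorem 7.1) take a related CLT from a later version of it.

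## 2. ASYMPTOTIC NORMALITY, MARGINAL DENSITY

Let $\mathcal H$ be a real separable Hilbert space. A random element $W$ of $\mathcal H$ is *centered Gaussian* if each $\langle W,h\rangle$ is normal with mean zero, possibly degenerate. Beyond basic integration theory, the two theorems require only the following facts (Billingsley (1999, Chap. 1), Parthasarathy (1967, Chap. VI)).

(a) A tight sequence of distributions on $\mathcal H$ has a weakly convergent subsequence.

(b) The distribution of $W$ is determined by the function $h\mapsto\mathbb E e^{i\langle W,h\rangle}$.

(c) Convergence in distribution can be checked on bounded Lipschitz functions.

For the marginal density, take $\mathcal H=L_2(\mathbb X)$ with Lebesgue measure.

**THEOREM 1** (Stachurski and Martin (2008)): *Let $T\ge2$. Suppose that*

$$\int p(x,y)^2\,dy\le V(x)\qquad(x\in\mathbb X) \tag{3}$$

*for a measurable $V:\mathbb X\to\mathbb R$ with $\mathbb EV(X_{T-1})<\infty$. Then $\sqrt n(\psi_T^n-\psi_T)$ converges in distribution to a centered Gaussian element of $L_2(\mathbb X)$.*

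Independent draws form a Markov process, so this will be a special case of Proposition 1 below.

## 3. ASYMPTOTIC NORMALITY, STATIONARY DENSITY

Let $P$ be a Markov kernel on $\mathbb X$ with stationary distribution $\pi$. Write $Pv(x):=\int v(y)P(x,dy)$ and $\pi(v):=\int v\,d\pi$, using Bochner integrals when $v$ takes values in $\mathcal H$. The kernel is *$V$-uniformly ergodic* ($V$-UE) if, for a measurable $V:\mathbb X\to[1,\infty)$ and constants $\alpha\in(0,1)$ and $R<\infty$,

$$\sup_{|v|\le V}|P^tv(x)-\pi(v)|\le\alpha^tRV(x)\qquad(x\in\mathbb X,\ t\ge1). \tag{4}$$

The definition presupposes that these integrals are finite. In particular, $\pi(V)<\infty$ and $P^tV(x)<\infty$.

All of the probabilistic work lies in the following CLT, which is proved in full in the Appendix.

**PROPOSITION 1:** *Let $(X_t)_{t\ge1}$ be a Markov process with $V$-UE kernel $P$ and any initial distribution. Let $F:\mathbb X\to\mathcal H$ be measurable, with $\pi(F)=0$ and $\|F\|^2\le cV$ for some constant $c$. Then*

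$$W_n:=n^{-1/2}\sum_{t=1}^nF(X_t)$$

*converges in distribution to a centered Gaussian $W$. For $h\in\mathcal H$ and $f:=\langle F,h\rangle$, the variance of $\langle W,h\rangle$ is*

$$\sigma_h^2:=\pi(f^2)+2\sum_{t\ge1}\pi(f\,P^tf). \tag{5}$$

To see where the proof comes from, put $\varepsilon=n^{-1/2}$ and look for a function $u=1+i\varepsilon g-\varepsilon^2w$ and a number $s$ such that $e^{i\varepsilon f}Pu\approx(1-\varepsilon^2s)u$. Matching the coefficients of $\varepsilon$ and $\varepsilon^2$ gives two Poisson equations:

$$g=f+Pg,\qquad w=\tfrac12f^2+f\,Pg-s+Pw. \tag{6}$$

Under (4), both are solved by geometrically convergent series, with $s=\sigma_h^2/2$. Applying the operator $n$ times then produces the factor $(1-s/n)^n\to e^{-\sigma_h^2/2}$.

Now let $P(x,dy)=p(x,y)\,dy$ and $\pi(dy)=\psi_\infty(y)\,dy$. Write $p^t$ for the $t$-step transition density, and take $\mathcal H=L_2(\mathbb X,\psi_\infty):=L_2(\pi)$, with norm $\|\cdot\|_{\psi_\infty}$.

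**THEOREM 2** (Stachurski and Martin (2008)): *Suppose that $p$ is $V$-UE and that, for some constant $c$,*

$$\int p(x,y)^2\psi_\infty(y)\,dy\le cV(x)\qquad(x\in\mathbb X). \tag{7}$$

*Then, for any distribution of $X_1$, $\sqrt n(\psi_\infty^n-\psi_\infty)$ converges in distribution to a centered Gaussian element $W$ of $L_2(\mathbb X,\psi_\infty)$. Its covariance function is*

$$\Gamma(y,y')=\gamma_0(y,y')+\sum_{t\ge1}\gamma_t(y,y')+\sum_{t\ge1}\gamma_t(y',y), \tag{8}$$

*where*

$$\gamma_t(y,y'):=\int p(x,y)p^{t+1}(x,y')\psi_\infty(x)\,dx-\psi_\infty(y)\psi_\infty(y').$$

*The series converge absolutely in $L_2(\pi\otimes\pi)$, and hence $\pi\otimes\pi$-almost everywhere.*

To say that $\Gamma$ is the covariance function means that $\mathbb E\langle W,h\rangle\langle W,h'\rangle=\langle Ch,h'\rangle$, where $Ch(y'):=\int\Gamma(y,y')h(y)\,\pi(dy)$. The eigenvalues $(\lambda_\ell)$ of $C$, counted with multiplicity, describe the limiting error.

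**COROLLARY 1:** *In the setting of Theorem 2, $n\|\psi_\infty^n-\psi_\infty\|_{\psi_\infty}^2$ converges in distribution to $\sum_\ell\lambda_\ell Z_\ell^2$, where the $Z_\ell$ are independent $N(0,1)$ variables.*

The original hypothesis is (7) with $c=1$. Allowing any $c$ also covers every bounded $V$-UE kernel, a case on which Stachurski and Martin remark separately. The Gaussian model of Section 1 is of this kind whenever it is $V$-UE.

## APPENDIX

**PROOF OF PROPOSITION 1:** Assume that $X_1\sim\pi$ until Step 4. Let $\|\cdot\|_r$ denote the norm of $L_r(\pi)$. By Jensen's inequality and stationarity, $\|Pv\|_r\le\|v\|_r$ for $r=1,2$.

*Step 1: Solving (6).* Let $\nu:=P^t(x,\cdot)-\pi$, with $t\ge1$. Its variation $|\nu|$ has mass at most 2, and (4) says that $\int V\,d|\nu|\le\alpha^tRV(x)$. By the Cauchy–Schwarz inequality,[^2]

$$\|P^tF(x)\|^2=\Big\|\int F\,d\nu\Big\|^2\le2\int\|F\|^2\,d|\nu|\le2cR\alpha^tV(x). \tag{9}$$

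Hence $G:=\sum_{t\ge0}P^tF$ converges absolutely, dominated by a multiple of $\sqrt V$. Fix $h\in\mathcal H$ and set

$$f:=\langle F,h\rangle,\qquad g:=\langle G,h\rangle=\sum_{t\ge0}P^tf,\qquad q:=\tfrac12f^2+f\,Pg,\qquad s:=\pi(q).$$

Termwise integration gives $g=f+Pg$ and $2s=\sigma_h^2$. Since $2q=g^2-(Pg)^2$, we have $s\ge0$, and $|q|$ is bounded by a multiple of $V$. By (4), the series $w:=\sum_{t\ge0}(P^tq-s)$ converges absolutely, dominated by a multiple of $V$. Thus $w=q-s+Pw$. So (6) holds with $f,g\in L_2(\pi)$ and $w\in L_1(\pi)$.

*Step 2: The characteristic function.* Set

$$\varepsilon:=n^{-1/2},\qquad Kv:=e^{i\varepsilon f}Pv,\qquad u:=1+i\varepsilon g-\varepsilon^2w,\qquad\theta:=1-s/n.$$

The operator $K$ has norm at most 1 on complex $L_1(\pi)$, and the Markov property gives $\mathbb Ee^{i\langle W_n,h\rangle}=\pi(K^n1)$. With $\rho:=e^{i\varepsilon f}-1-i\varepsilon f$, substituting (6) into $u$ yields the identity

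$$Ku-u+\varepsilon^2s=\big(\rho+\tfrac12\varepsilon^2f^2\big)+i\varepsilon\rho\,Pg-\varepsilon^2(e^{i\varepsilon f}-1)Pw.$$

Divided by $\varepsilon^2$, the right side tends to zero pointwise. Because $|\rho|\le\min\{\varepsilon^2f^2/2,\,2\varepsilon|f|\}$, this quotient is dominated by the integrable function $f^2+2|f\,Pg|+2|Pw|$. Since also $\|u-1\|_1\to0$, dominated convergence gives

$$n\|Ku-\theta u\|_1\le n\|Ku-u+\varepsilon^2s\|_1+s\|u-1\|_1\to0.$$

For large $n$ we have $0\le\theta\le1$. The telescoping sum $K^nu-\theta^nu=\sum_{j=0}^{n-1}\theta^jK^{n-1-j}(Ku-\theta u)$ then shows that

$$\|K^n1-\theta^n\|_1\le2\|u-1\|_1+n\|Ku-\theta u\|_1\to0.$$

As $\theta^n\to e^{-s}$, we conclude that

$$\mathbb Ee^{i\langle W_n,h\rangle}\to e^{-\sigma_h^2/2}\qquad(h\in\mathcal H). \tag{10}$$

*Step 3: Tightness.* Expanding the square and using $\sum_{t=0}^{m-1}P^tf=g-P^mg$ gives

$$\mathbb E\langle W_n,h\rangle^2=\frac2n\sum_{m=1}^n\pi\big(f\,(g-P^mg)\big)-\pi(f^2)\le4\|f\|_2\|g\|_2\le2\pi(f^2+g^2).$$

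Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and let $b_j$ be the last bound when $h=e_j$. By Parseval's identity, $\sum_jb_j=2\pi(\|F\|^2+\|G\|^2)<\infty$. Choose $a_j\ge1$ with $a_j\to\infty$ and $B:=\sum_ja_jb_j<\infty$. The ellipsoid

$$D_r:=\Big\{z\in\mathcal H:\sum_ja_j\langle z,e_j\rangle^2\le r\Big\}$$

is compact,[^3] and Markov's inequality gives $\mathbb P(W_n\notin D_r)\le B/r$ for all $n$. Hence $(W_n)$ is tight.

By (10) and fact (b), all subsequential limits have the same distribution. By fact (a), $W_n$ therefore converges in distribution to some $W$. Applying (10) to multiples of $h$ shows that $\langle W,h\rangle\sim N(0,\sigma_h^2)$.

*Step 4: The initial condition.* Write $\mathbb E_x$ and $\mathbb E_\pi$ for expectation when $X_1=x$ and $X_1\sim\pi$. Let $\varphi:\mathcal H\to[-1,1]$ be Lipschitz, fix $m\ge1$, and put $W_n':=n^{-1/2}\sum_{t=m+1}^nF(X_t)$. Applying (4) to $v(z):=\mathbb E[\varphi(W_n')\mid X_{m+1}=z]$ gives

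$$|\mathbb E_x\varphi(W_n')-\mathbb E_\pi\varphi(W_n')|\le\alpha^mRV(x).$$

Along every path $W_n-W_n'\to0$, so bounded convergence implies

$$\limsup_{n\to\infty}|\mathbb E_x\varphi(W_n)-\mathbb E_\pi\varphi(W_n)|\le\alpha^mRV(x).$$

Letting $m\to\infty$ shows that $\mathbb E_x\varphi(W_n)\to\mathbb E\varphi(W)$ for every $x$. Integrate over the distribution of $X_1$, again by bounded convergence, and apply fact (c). *Q.E.D.*

[^2]: Passing from $V$ to $\sqrt V$ is a standard step; compare Meyn and Tweedie (1993, Chaps. 15–17). The arguments of Steps 3 and 4 are also standard.

[^3]: It is closed and bounded, and $\sum_{j>J}\langle z,e_j\rangle^2\le r/\inf_{j>J}a_j\to0$ uniformly on it. To obtain the weights, take $J_1<J_2<\cdots$ with $\sum_{j\ge J_m}b_j\le2^{-m}$, and set $a_j:=1+\#\{m:J_m\le j\}$. If $\mathcal H$ is finite dimensional, take $a_j=1$.

It remains to apply the proposition to the map $x\mapsto p(x,\cdot)$, following Stachurski and Martin (2008). Under (3) or (7), this map takes values in the relevant separable space $\mathcal H$. It is measurable because its inner product with each $h\in\mathcal H$ is measurable. If $\eta$ is a probability measure with $\eta(V)<\infty$, then the map is $\eta$-integrable, and Fubini's theorem identifies its integral as

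$$y\mapsto\int p(x,y)\,\eta(dx). \tag{11}$$

**PROOF OF THEOREM 1:** Let $\pi$ be the distribution of $X_{T-1}$. The draws $(X_{T-1}^j)_{j\ge1}$ form a Markov process with kernel $P(x,\cdot)=\pi$, which satisfies (4) with weight $\max\{1,V\}$. By (1), (3), and (11), the function $F(x):=p(x,\cdot)-\psi_T$ has mean zero, and its squared norm is bounded by a multiple of that weight. Proposition 1 applies, with $W_n=\sqrt n(\psi_T^n-\psi_T)$. *Q.E.D.*

**PROOF OF THEOREM 2:** By (1) and (11), the $\pi$-mean of $p(x,\cdot)$ is $\psi_\infty$, which therefore lies in $\mathcal H$. So $F(x):=p(x,\cdot)-\psi_\infty$ has mean zero, and $\|F\|^2\le2(c+\|\psi_\infty\|^2)V$. Proposition 1 gives the convergence of $W_n=\sqrt n(\psi_\infty^n-\psi_\infty)$.

To identify the covariance, let $k_t(x,y):=p^{t+1}(x,y)-\psi_\infty(y)$ for $t\ge0$. By (11), $P^tF(x)=k_t(x,\cdot)$. Stationarity gives $\int p^{t+1}(x,y)\,\pi(dx)=\psi_\infty(y)$, so that, almost everywhere,

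$$\gamma_t(y,y')=\int k_0(x,y)k_t(x,y')\,\pi(dx).$$

The Cauchy–Schwarz inequality and (9) now yield

$$\|\gamma_t\|_{L_2(\pi\otimes\pi)}^2\le\pi(\|F\|^2)\,\pi(\|P^tF\|^2)=O(\alpha^t).$$

Thus the series in (8) converge as claimed. By Fubini's theorem,

$$\iint\gamma_t(y,y')h(y)h(y')\,\pi(dy)\pi(dy')=\pi(f\,P^tf),\qquad f=\langle F,h\rangle.$$

Summing and comparing with (5) gives $\langle Ch,h\rangle=\sigma_h^2=\mathbb E\langle W,h\rangle^2$. Since $\Gamma$ is symmetric, polarization shows that it is the covariance function of $W$. *Q.E.D.*

**PROOF OF COROLLARY 1:** The kernel $\Gamma$ is symmetric and square integrable, so $C$ is compact and self-adjoint. By the spectral theorem, $\mathcal H$ has an orthonormal basis $(\phi_\ell)$ with $C\phi_\ell=\lambda_\ell\phi_\ell$. The coordinates $\langle W,\phi_\ell\rangle$ are jointly normal and uncorrelated, hence independent, with variances $\lambda_\ell$. By Parseval's identity, $\|W\|^2$ is distributed as $\sum_\ell\lambda_\ell Z_\ell^2$. The claim follows from Theorem 2 and continuity of the norm. *Q.E.D.*

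## REFERENCES

BILLINGSLEY, P. (1999): *Convergence of Probability Measures* (Second Ed.). New York: Wiley.

BROWN, A., J. S. ROSENTHAL, AND Q. ZHOU (2026): "Markov Chain CLTs: Resolving Open Problems," arXiv:2609.07819.

DEDECKER, J., AND F. MERLEVÈDE (2003): "The Conditional Central Limit Theorem in Hilbert Spaces," *Stochastic Processes and Their Applications*, 108, 229–262.

GORDIN, M. I., AND B. A. LIFŠIC (1978): "The Central Limit Theorem for Stationary Markov Processes," *Soviet Mathematics Doklady*, 19, 392–394.

HENDERSON, S. G., AND P. W. GLYNN (2001): "Computing Densities for Markov Chains via Simulation," *Mathematics of Operations Research*, 26, 375–400.

HERVÉ, L. (2008): "Vitesse de Convergence dans le Théorème Limite Central pour des Chaînes de Markov Fortement Ergodiques," arXiv:0805.3418.

HERVÉ, L., AND F. PÈNE (2010): "The Nagaev–Guivarc'h Method via the Keller–Liverani Theorem," *Bulletin de la Société Mathématique de France*, 138, 415–489.

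KURTZ, T. G. (1973): "A Limit Theorem for Perturbed Operator Semigroups with Applications to Random Evolutions," *Journal of Functional Analysis*, 12, 55–67.

MARTIN, V., Y. NISHIYAMA, J. STACHURSKI, AND Y. XIE (2026): "A New Approach to Goodness of Fit for Ergodic Markov Processes," arXiv:2608.03088.

MEYN, S. P., AND R. L. TWEEDIE (1993): *Markov Chains and Stochastic Stability*. London: Springer-Verlag.

NAGAEV, S. V. (1957): "Some Limit Theorems for Stationary Markov Chains," *Theory of Probability and Its Applications*, 2, 378–406.

PAPANICOLAOU, G. C. (1976): "Some Probabilistic Problems and Methods in Singular Perturbations," *Rocky Mountain Journal of Mathematics*, 6, 653–674.

PARTHASARATHY, K. R. (1967): *Probability Measures on Metric Spaces*. New York: Academic Press.

PINSKY, M. (1968): "Differential Equations with a Small Parameter and the Central Limit Theorem for Functions Defined on a Finite Markov Chain," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 9, 101–111.

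ROBERTS, G. O., AND J. S. ROSENTHAL (2004): "General State Space Markov Chains and MCMC Algorithms," *Probability Surveys*, 1, 20–71.

STACHURSKI, J. (2006): "A Hilbert Space Central Limit Theorem for Geometrically Ergodic Markov Chains," Mimeo, Kyoto University.

STACHURSKI, J., AND V. MARTIN (2008): "Computing the Distributions of Economic Models via Simulation," *Econometrica*, 76, 443–450.

TROTTER, H. F. (1959): "An Elementary Proof of the Central Limit Theorem," *Archiv der Mathematik*, 10, 226–234.
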